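\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\eAB}{\varepsilon_{\mathrm{AB}}}
\newcommand{\E}{\mathbb E}
\newcommand{\CalErr}{\operatorname{CalErr}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\Round}{\textsc{Capped-Rounding}}

\title{A Short Proof of Efficient Sequential Calibration Beyond $T^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang} gave a polynomial-time forecaster for binary sequences with
expected calibration error $O(\log T\cdot T^{2/3-\eps/18})$, where $\eps$ is the
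saving achieved by \citet{dagan} in the game of sign preservation with reuse. We
give a short, elementary proof of this theorem, and lower the running time from
$O(T^{7/2}\log T)$ to $O(T^{7/5}\log T)$.

There are two simplifications. First, our reduction lets a cell enter the game
only after it has accumulated a little bias in both directions. This spaces the
moves of the game apart in time, so no move ever has to be undone. Second, we
give a strategy for the game with $\eps=1/50$ whose analysis is one linear
inequality, proved by induction. Together they yield an efficient forecaster
beyond $T^{2/3}$ with a proof that uses no outside lemma, no minimax theorem and
no computer verification.
\end{abstract}

\section{Introduction}\label{sec:intro}

A probability forecast can be taken at face value only if it agrees with observed
frequencies: of the days on which rain is given a $30\%$ chance, about $30\%$
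should be rainy. \citet{fv} showed that a randomized forecaster can achieve this
even when an adversary chooses the outcomes. For forecasts $p_t\in[0,1]$ and
outcomes $y_t\in\{0,1\}$, the disagreement after $T$ rounds is measured by
\[
\CalErr_T=\sum_{p\in\mathcal P_T}\Bigl|\sum_{t\le T:\,p_t=p}(y_t-p)\Bigr|,
\qquad \mathcal P_T=\{p_1,\dots,p_T\}.
\]
The classical rate $T^{2/3}$ comes from a trade-off. Rounding to a grid of $n$
values creates a bias of order $T/n$, while the random fluctuations at $n$
values add up to $\sqrt{nT}$.

\citet{dagan} were the first to do better. They found a strategy that leaves
only $O(n^{1-\eAB})$ signs in a combinatorial game on $n$ cells, where $\eAB>0$
is the constant of their Theorem~1.3, and deduced that a forecaster with error
$O(T^{2/3-\eAB/18})$ exists. \citet[Theorem~1]{zhang} made this constructive, with
error $O(\log T\cdot T^{2/3-\eAB/18})$ in time $O(T^{7/2}\log T)$. That proof
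imports the analysis of the reduction of Dagan et al., which runs
$\Theta(\log^2T)$ games and rewinds their transcripts. It also imports the
analysis of their four-phase strategy for the game. Later work has reached better
exponents by longer arguments. This leaves a question of a different kind:
\begin{center}
\emph{\textbf{Can the $T^{2/3}$ barrier be broken, efficiently and from scratch,
in a few pages?}}
\end{center}

We show that it can. Below, an \emph{$\eps$-labeler} is a fast strategy for the
game that leaves $O(n^{1-\eps})$ signs (Definition~\ref{def:labeler}).

\begin{theorem}\label{thm:main}
Let $\eps=\eAB$, or $\eps=1/50$, or more generally let $\eps\in(0,1]$ be any
number for which there is an $\eps$-labeler. For every $T\ge2$ and every adaptive
adversary, and in particular for every fixed outcome sequence,
Algorithm~\ref{alg:main} satisfies
\[
\E[\CalErr_T]
=O\Bigl(\log T\cdot T^{\frac23-\frac{\eps}{18-3\eps}}\Bigr)
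=O\Bigl(T^{\frac23-\frac{\eps}{18}}\Bigr).
\]
Its total computation cost is $O(T^{7/5}\log T)$.
\end{theorem}

The case $\eps=\eAB$ contains Zhang's theorem. It takes from \citet{dagan} only
the game bound that defines the constant $\eAB$. The case $\eps=1/50$ gives error
$O(T^{2/3-1/900})$ and takes nothing, since we prove that game bound ourselves.
Dagan et al.\ leave $\eAB$ unspecified, and we make no claim about which of the
two constants is larger.

The heart of the proof is a deterministic online rounding procedure. Up to a
logarithm it has the bias $T/n$ of an $n$-point grid, yet it outputs only
$O(n^{1-\eps/2})$ distinct values. Choosing its inputs by one coin flip per round
keeps the fluctuations at $O(\sqrt{n^{1-\eps/2}\,T})$. Balancing the two terms
gives the theorem.

\subsection{Related Works}\label{sec:rel}

\paragraph{Calibration and approachability.}
Calibration of sequential forecasts was studied by \citet{dawid}, and against an
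adversary by \citet{fv}; \citet{hart} derives the rate $T^{2/3}$ from the minimax
theorem. \citet{foster} used the approachability theory of \citet{blackwell} to
obtain a forecaster that randomizes between two adjacent grid points at a sign
change; see also \citet{fh}. The plan of feeding surrogate means to a
deterministic procedure, and controlling the remainder by a quadratic potential
and the sparsity of the forecasts, is due to \citet{zhang}. Our outer layer
follows that plan, with Foster's two-point rule in place of a linear program.

\paragraph{Sign preservation.}
\citet{qv} introduced sign preservation to prove lower bounds, and \citet{dagan}
added reuse and the connection to upper bounds. We keep several ideas of Dagan et
al.: boards of dyadic intervals, choosing the sign of the bias by forecasting to
one side of the input, cancelling old bias before creating new bias, and paying
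for a move with bias accumulated earlier. \citet{df} cut the number of games to
$O(\log T)$. Their reduction and that of \citet{chen} still use a chain of
thresholds and rewound transcripts. Our two-sided filling rule replaces both
devices.

Halving the board recursively, and favoring a sign that the other half erases,
also goes back to \citet{dagan}. Their strategy and its successors
\citep{df,chen} change phase according to ratios of request counts, and are
analyzed through inequalities between fractional powers. Weighted forms of the
game appear in \citet{chen}, \citet{noarov} and \citet{zou}. Our strategy tests
the weight of the surviving signs against one fixed threshold, and its invariant
is linear, so the guarantees of recursive calls simply add.

\paragraph{Rates for sequential calibration.}
\citet{df} and \citet{chen} obtained the exponents $0.66295$ and $0.65574$ through
minimax arguments. \citet{zou} gave a polynomial-time forecaster with exponent
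$500/779$, whose parameters are checked by computer. (Zou also credits a
manuscript of Zheng on buffered residuals, which we have not seen.)
\citet{noarov} gave an efficient forecaster that attains the optimal exponent,
using duality and products for a weighted game, and showed by a separate entropy
argument that this exponent is below $0.60791$. All of these rates are better
than our explicit one. Our contribution is the short proof.

\section{Problem Setting}\label{sec:setting}

The horizon $T$ is known. In round $t$ the forecaster draws $p_t\in[0,1]$ and the
adversary chooses $y_t\in\{0,1\}$. The adversary may know the algorithm and
everything that happened in earlier rounds, but not the current draw. An
arithmetic operation, a comparison or a biased coin flip has unit cost.

We use the game of \citet{dagan}, with the convention that every sign that may be
erased is erased.

\begin{definition}[Sign preservation with reuse]\label{def:spr}
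A \emph{board} is a row of $n$ cells, initially empty. In each move an opponent
\emph{requests} an empty cell. All minus signs to the left of that cell and all
plus signs to its right are erased, which makes their cells empty again. The
\emph{labeler} then writes $+$ or $-$ in the requested cell.
\end{definition}

\begin{definition}[$\eps$-labeler]\label{def:labeler}
An \emph{$\eps$-labeler} is a deterministic strategy with the following property,
for some constant $C$. For every power of two $n$, during any play of at most $n$
requests on $n$ cells, the board never holds more than $Cn^{1-\eps}$ signs, and
the strategy uses $O(n^2)$ time in total.
\end{definition}

Section~\ref{sec:labeler} constructs a $\frac1{50}$-labeler. The constant $\eAB$
refers to the explicit $A/B$ strategy of \citet[Theorem~1.3 and
Lemma~5.1]{dagan}. On $n$ cells, $n$ a power of two, that strategy leaves
$O(n^\alpha m^\beta)$ signs after $m$ requests, where $\alpha,\beta>0$ and
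$\eAB=1-\alpha-\beta>0$. It answers a request by rebuilding a binary tree of
$O(n)$ counters at most once and recursing into one half of the board, which takes
time $O(n+n/2+\cdots)=O(n)$. It is therefore an $\eAB$-labeler.

\section{The \Round{} Algorithm}\label{sec:round}

Fix an $\eps$-labeler with constant $C$, and a power of two $n=2^k$ with
$n^2\le T$. Put
\[
\mathcal X=\{\xi_1,\dots,\xi_n\},\qquad \xi_j=\frac{j-1/2}{n},\qquad
B=\frac{T}{n^{2-\eps}} .
\]
The procedure of this section receives arbitrary inputs
$x_1,\dots,x_T\in\mathcal X$ one at a time, and answers each $x_t$ with a forecast
$p_t$. It involves no outcomes and no randomness.

\subsection{Deterministic Implementation of \Round}\label{sec:impl}

\paragraph{Intervals and boards.}
An \emph{interval} always means a dyadic subinterval $I$ of $[0,1]$ of length
$|I|=2^{-i}$, with \emph{depth} $i\in\{0,\dots,k\}$. No input is an endpoint of an
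interval. For each depth we keep one $n$-cell board, played by its own copy of the
labeler. The intervals of depth $i$, from left to right, are identified with the
first $2^i$ cells of that board.

\paragraph{Accounts.}
An interval $I=[l,r]$ has two \emph{accounts}: $(I,+)$ with value $l$, and $(I,-)$
with value $r$. Each has a \emph{balance} $\bal(I,\sigma)$, initially $0$. To
\emph{use} an account on input $x$ is to output its value as the forecast and to
update
\[
\bal(I,+)\gets\bal(I,+)+(x-l)
\qquad\text{or}\qquad
\bal(I,-)\gets\bal(I,-)+(r-x),
\]
respectively. If $x\in I$, either update raises the balance by at most $|I|$. If
$x\notin I$, exactly one of the two lowers it, and we call that account
\emph{exposed} to $x$. Thus $(I,+)$ is exposed when $x<l$, and $(I,-)$ when $x>r$.
This matches the game: if a request for an interval containing $x$ erases the sign
$\sigma$ from $I$, then $(I,\sigma)$ is exposed to $x$.

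\paragraph{Caps.}
Every account has a small allowance, and a sign on the board adds $B$ to it:
\[
\cp(I,\sigma)=|I|\,\frac Tn+B\cdot\mathbf 1\{I\text{ currently holds the sign }\sigma\}.
\]
An account is \emph{full} if its balance is at least its cap.
Algorithm~\ref{alg:round} describes one round. Whenever it has a choice of
accounts, it takes the first in a fixed order.

\begin{algorithm}[ht]
\caption{One round of \Round}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE Input $x\in\mathcal X$.
\IF{some account exposed to $x$ has positive balance}
  \STATE \textbf{Repair:} use such an account.
\ELSIF{some interval containing $x$ has an account that is not full}
  \STATE \textbf{Deposit:} take the longest such interval $I$, and use an account
  of $I$ that is not full.
  \STATE If $I$ holds no sign and \emph{both} its accounts are now full, request
  $I$ on its board.
\ELSE
  \STATE Output $x$ itself.
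\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees of \Round}\label{sec:guar}

The following three lemmas hold for every input sequence.

\begin{lemma}\label{lem:inv}
At the end of every round:
\begin{enumerate}
\item[(a)] every account satisfies $-1\le\bal\le\cp+1$;
\item[(b)] every interval with two full accounts holds a sign;
\item[(c)] every board has received at most $n$ requests.
\end{enumerate}
\end{lemma}

\begin{proof}
A request is made only in a round with no available repair, and the deposit that
precedes it does not touch an exposed account. Hence:
\begin{equation}\label{eq:key}
\text{when a request is made in round $t$, every account exposed to $x_t$ has
balance at most $0$.}
\end{equation}
In particular, $\bal(I,\sigma)\le0$ at any moment when the sign $\sigma$ is erased
from $I$.

(a) A balance falls only in a repair, from a positive value and by at most $1$. It
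rises only in a deposit, from below the cap and by at most $1$. A cap falls only
when its sign is erased, and then the balance is at most $0$.

(b) Caps are positive. So an interval has an account that is not full at the
start, and again whenever it loses its sign. While it holds no sign its caps are
constant, and a deposit that leaves both accounts full triggers a request.

(c) Suppose that $I$ is requested in round $t$. Let $s$ be the round of the
previous request on the same board, with $s=0$ if there is none. We claim that
some account of $I$ had balance at most $0$ at the end of round $s$. This is clear
if $s=0$. Otherwise the sign written in round $s$ is still present when round $t$
begins, whereas $I$ is empty. So round $s$ requested another interval of the same
depth, which gives $x_s\notin I$, and \eqref{eq:key} proves the claim.

In round $t$ that account is full, so its balance is at least $|I|T/n$. It gains
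at most $|I|$ per round, so $t-s\ge T/n$. An $(n+1)$st request therefore cannot
occur within $T$ rounds.
\end{proof}

\begin{lemma}[Small bias]\label{lem:bias}
$\displaystyle\sum_{p\in\mathcal P_T}\Bigl|\sum_{t:\,p_t=p}(x_t-p)\Bigr|
\le (C+4)(k+1)\frac Tn$.
\end{lemma}

\begin{proof}
A round that outputs its input contributes nothing. Every other round uses exactly
one account, and the terms $x_t-p_t$ of the rounds using a given account add up to
its balance or the negative of it. So the left side is at most the sum of $|\bal|$
over all accounts. By Lemma~\ref{lem:inv}(a), this is at most the sum of $\cp+1$.
At depth $i$ there are $2^{i+1}$ accounts and, by Lemma~\ref{lem:inv}(c), at most
$Cn^{1-\eps}$ signs. Since $2^i\le n\le T/n$, this depth contributes at most
\[
2^{i+1}\Bigl(2^{-i}\frac Tn+1\Bigr)+B\cdot Cn^{1-\eps}\le(C+4)\frac Tn .\qedhere
\]
\end{proof}

\begin{lemma}[Few forecasts]\label{lem:sparse}
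$|\mathcal P_T|\le 6n^{1-\eps/2}$.
\end{lemma}

\begin{proof}
Call an interval \emph{saturated} if both its accounts are full at the end of some
round. By Lemma~\ref{lem:inv}(b), one of its balances is then at least $B$. At
depth $i$ this requires at least $2^iB$ deposits in that interval. There are at
most $T$ deposits in all, so the number of saturated intervals is at most
\[
\sum_{i=0}^k\min\Bigl\{2^i,\ \frac{T}{2^iB}\Bigr\}\le4\sqrt{T/B}=4n^{1-\eps/2}.
\]
Here we split the sum at $2^i=\sqrt{T/B}$ into two geometric series.

It remains to see that every forecast is $0$, $1$, or the midpoint of a saturated
interval. A deposit in $I$ outputs an endpoint of $I$. This is $0$, $1$, or the
midpoint of an interval strictly containing $I$, and all such intervals are
saturated by the choice of $I$. A repair uses an account with positive balance, so
it repeats the forecast of an earlier deposit. In the remaining case the output
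$x$ is the midpoint of the depth-$k$ interval containing it, which is saturated.
\end{proof}

\subsection{An Explicit Labeler}\label{sec:labeler}

We now construct a $\frac1{50}$-labeler. Give each plus a weight $a>0$ and each
minus a weight $b>0$. The aim is to keep the total weight on a block of $2^d$
consecutive cells below the number of requests plus
\[
V_d(a,b):=25\,(8/5)^d\,(ab)^8 .
\]
The point is that $8/5<2$. Call the minuses in the left half of the block, and the
pluses in the right half, \emph{fragile}: any request in the opposite half erases
them. We discount fragile signs until many have piled up. If they are later
erased, the weight they lose pays for a restart.

\paragraph{The strategy $\mathsf L_d(a,b)$.}
All copies in the recursion write on one common board. A copy is handed some of
the requests that fall in its block. It \emph{owns} the signs written in answer to
them for as long as these signs stay on the board.

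If $d=0$ or $\min\{a,b\}\le1$, the copy always writes the sign of smaller weight
($+$ in a tie). Otherwise let $V=V_{d-1}(a,b)$. The copy passes its left-half
requests to fresh children on that half, in repeated \emph{cycles} of two stages.
\begin{enumerate}
\item A \emph{discounted} child $\mathsf L_{d-1}(a,\frac34b)$ serves until, after
one of its answers, it owns at least $\frac32V/b$ fragile signs. Requests in the
other half do not end this stage.
\item A \emph{regular} child $\mathsf L_{d-1}(a,b)$ then serves until the parent
receives a request in the other half. That request finishes the cycle.
\end{enumerate}
The right half runs its own cycles in the same way, with discounted child
$\mathsf L_{d-1}(\frac34a,b)$ and threshold $\frac32V/a$.

\begin{lemma}\label{lem:linear}
After any move of the game, a copy of $\mathsf L_d(a,b)$ that has answered $m$
requests and owns $P$ pluses and $M$ minuses satisfies
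\[
aP+bM-m\le V_d(a,b).
\]
\end{lemma}

\begin{proof}
We use induction on $d$. If $\min\{a,b\}\le1$, each answer adds weight at most
$1$, so the left side is at most $0$. Assume $a,b>1$, so that $a,b\le(ab)^8$. If
$d=0$, the copy owns at most one sign, and the claim follows.

Let $d\ge1$. Then $a,b\le V/25$. Put $\delta=(3/4)^8<0.101$. For a child with
counts $m',P',M'$, call $aP'+bM'-m'$ its \emph{surplus}. The quantity to be bounded
is the total surplus of all children, past and present. By induction, a regular
child always has surplus at most $V$, and a discounted child on the left always
satisfies
\begin{equation}\label{eq:disc}
aP'+\tfrac34bM'-m'\le\delta V .
\end{equation}
We draw three consequences for the left half. They hold for the right half by
symmetry.
\begin{enumerate}
\item[(i)] \emph{A discounted child that owns no fragile sign has surplus at most
$\delta V$.} This is \eqref{eq:disc} with $M'=0$.
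\item[(ii)] \emph{Every discounted child has surplus at most $(\delta+0.385)V$.}
The stopping rule gives $bM'\le\frac32V+b\le1.54V$. Now add $\frac14bM'$ to both
sides of \eqref{eq:disc}.
\item[(iii)] \emph{The two children of a finished cycle have total surplus at most
$0$.} When the discounted child stops, $bM'\ge\frac32V$, so \eqref{eq:disc} gives
$aP'-m'\le(\delta-\frac98)V\le-V$. Afterwards $m'$ is fixed and $P'$ cannot grow.
The request that finishes the cycle makes $M'=0$. From then on this child has
surplus at most $-V$, and the regular child has surplus at most $V$.
\end{enumerate}
If $m=0$ there is nothing to prove. Otherwise we may assume by symmetry that the
parent's latest request was in the left half. By (iii) we may ignore finished
cycles. The right half is not in stage~2 and has no fragile signs, so by (i) it
contributes at most $\delta V$. The left half contributes one discounted child and
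at most one regular child. By (ii) the total is at most
\[
\delta V+(\delta+0.385)V+V<1.6\,V=V_d(a,b).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:labeler}
For $n=2^k$ let $\lambda=\lfloor n^{1/50}\rfloor$. The strategy
$\mathsf L_k(\lambda,\lambda)$ is a $\frac1{50}$-labeler with $C=27$.
\end{lemma}

\begin{proof}
We have $(8/5)^k\le n^{0.68}$ and $\frac12n^{0.02}\le\lambda\le n^{0.02}$. After
$m\le n$ requests, Lemma~\ref{lem:linear} gives
\[
P+M\le\frac n\lambda+25\,n^{0.68}\lambda^{15}\le27\,n^{0.98}.
\]
For the running time, create each child when it first receives a request. A
request passes through at most $k+1$ copies. Store their list with the sign, and
update their sign counts when it is written and when it is erased. Together with
one scan of the board, this costs $O(n)$ per request.
\end{proof}

\section{Algorithm}\label{sec:alg}

It remains to choose the inputs of \Round. Let $n$ be the largest power of two with
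$n\le T^{2/(6-\eps)}$. As $\eps\le1$, we have $n\le T^{2/5}$, so the requirement
$n^2\le T$ is met.

Let $D_t(x)$ be the forecast that Algorithm~\ref{alg:round} would output on input
$x$ in round $t$. It can be read off the current balances and boards without
calling a labeler, because a request comes only after the forecast is fixed. Along
with the input $x_t$, the forecaster picks a \emph{reference point} $z_t$ with
$|z_t-x_t|=1/(2n)$. It keeps the residuals
\[
R_t(p)=\sum_{s\le t:\,p_s=p}(y_s-z_s),
\]
which are $0$ at values not yet forecast. Algorithm~\ref{alg:main} makes these
choices so that the residuals do not drift away from zero. Note that $z_t$ does not
depend on the coin flip of round $t$.

\begin{algorithm}[ht]
\caption{The forecaster}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
  \STATE Write $g_j=R_{t-1}(D_t(\xi_j))$, evaluated only when needed.
  \IF{$g_1\le0$}
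    \STATE Set $z_t=0$ and $x_t=\xi_1$.
  \ELSIF{$g_n\ge0$}
    \STATE Set $z_t=1$ and $x_t=\xi_n$.
  \ELSE
    \STATE Find by bisection an index $j$ with $g_j>0\ge g_{j+1}$, and set
    $z_t=j/n$.
    \STATE Set $x_t=\xi_{j+1}$ with probability $g_j/(g_j-g_{j+1})$, and
    $x_t=\xi_j$ otherwise.
  \ENDIF
  \STATE Run Algorithm~\ref{alg:round} on $x_t$ and announce $p_t=D_t(x_t)$.
  \STATE Observe $y_t$ and add $y_t-z_t$ to the residual of $p_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The bisection needs no monotonicity. Starting from $g_1>0>g_n$, it maintains
indices $u<v$ with $g_u>0\ge g_v$ until they are adjacent.

\section{Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main}, first the error bound and then the running
time. An $\eps$-labeler is available for $\eps=\eAB$ by Section~\ref{sec:setting},
and for $\eps=1/50$ by Lemma~\ref{lem:labeler}.

\subsection{Proof of Calibration Error}

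Writing $y_t-p_t=(x_t-p_t)+(z_t-x_t)+(y_t-z_t)$ gives
\begin{equation}\label{eq:split}
\CalErr_T\le
\underbrace{\sum_{p\in\mathcal P_T}\Bigl|\sum_{t:\,p_t=p}(x_t-p)\Bigr|
+\frac T{2n}}_{\text{rounding term}}
+\underbrace{\sum_{p\in\mathcal P_T}|R_T(p)|}_{\text{residual term}} .
\end{equation}

\paragraph{The rounding term.}
By Lemma~\ref{lem:bias}, it is $O(\log T\cdot T/n)$ on every run.

\paragraph{The residual term.}
Let $\Phi_t=\sum_pR_t(p)^2$. The next lemma is proved in
Section~\ref{sec:potential}.

\begin{lemma}\label{lem:potential}
$\E[\Phi_T]\le T$.
\end{lemma}

Lemma~\ref{lem:sparse} holds on every run, so the Cauchy--Schwarz and Jensen
inequalities give
\[
\E\sum_{p\in\mathcal P_T}|R_T(p)|
\le\E\sqrt{|\mathcal P_T|\,\Phi_T}
\le\sqrt{6\,n^{1-\eps/2}\,T}.
\]

\paragraph{Combining the bounds.}
Since $n=\Theta(T^{2/(6-\eps)})$, both $T/n$ and $\sqrt{n^{1-\eps/2}\,T}$ are
$\Theta(T^{(4-\eps)/(6-\eps)})$. Hence \eqref{eq:split} yields
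$\E[\CalErr_T]=O(\log T\cdot T^{(4-\eps)/(6-\eps)})$. Finally,
\[
\frac{4-\eps}{6-\eps}=\frac23-\frac{\eps}{18-3\eps}<\frac23-\frac{\eps}{18},
\]
and the strict inequality absorbs the logarithm. This proves the error bound.

\subsection{Computational Cost}

There are fewer than $4n$ accounts, so one value $D_t(x)$ is found by a scan in
time $O(n)$. All forecasts are multiples of $1/(2n)$, so the residuals fit in an
array of length $2n+1$. A round evaluates $O(\log T)$ of the numbers $g_j$, and
thus costs $O(n\log T)$ apart from the games. By Lemma~\ref{lem:inv}(c), each of
the $k+1$ games costs $O(n^2)$ over the entire run. The total is
\[
O(Tn\log T+n^2\log T)=O(T^{7/5}\log T).
\]

\subsection{Proof of Lemma~\ref{lem:potential}}\label{sec:potential}

Round $t$ changes only the residual of $p_t$, so
\[
\Phi_t-\Phi_{t-1}=2R_{t-1}(p_t)(y_t-z_t)+(y_t-z_t)^2 .
\]
The last term is at most $1$. Condition on the first $t-1$ rounds and on $y_t$.
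This fixes $z_t$ and the numbers $g_j$, and does not change the law of the current
coin. In the first case of Algorithm~\ref{alg:main}, the product
$R_{t-1}(p_t)(y_t-z_t)$ equals $g_1y_t\le0$. In the second it equals
$g_n(y_t-1)\le0$. In the third its conditional mean is
\[
(y_t-z_t)\Bigl(\frac{g_j}{g_j-g_{j+1}}\,g_{j+1}
+\frac{-g_{j+1}}{g_j-g_{j+1}}\,g_j\Bigr)=0 .
\]
Thus $\E[\Phi_t-\Phi_{t-1}]\le1$, and summing from $\Phi_0=0$ proves the lemma.
The proof of Theorem~\ref{thm:main} is complete. \qed

\section{Discussion}\label{sec:discussion}

Two observations carry the proof. An interval must fill both of its accounts
before it is requested, and a request elsewhere on its board finds one of them
drained, so requests are rare. A pile of fragile signs, once erased, pays for
restarting the recursion, so doubling the board costs a factor $8/5$ rather
than~$2$.

We have favored brevity over the exponent. The reductions of \citet{df} and
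\citet{chen} extract more from a given game bound, and the forecaster of
\citet{noarov} attains the optimal exponent. It would be interesting to know how
close to that exponent a linear invariant like Lemma~\ref{lem:linear} can come.

\end{document}
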